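# Dimension-free elimination of locally Lipschitz equality constraints

Claude

*Autonomous unpublished manuscript*

*Abstract.* We consider the vector problem $\min_C f(x)$, $g(x)\in -K$, $h(x)=0$, where $h\colon\mathbb R^n\to\mathbb R^q$ is only locally Lipschitz, and ask when the equations can be eliminated in favour of $d=n-q$ free variables. Let the two spaces carry arbitrary norms and let $A$ be a linear surjection. Let $\kappa$ be the Lipschitz modulus of $h-A$ at a feasible point, divided by the surjection constant of $A$. We prove that if $\kappa<1/10$, then a local homeomorphism transforms $h$ into a linear projection, whatever the dimensions and the norms. The same holds for $\kappa<1/2$ when $d$ exceeds a number depending only on $\kappa$, and under Clarke's maximal rank condition alone when $d\le2$. In these cases the set $h=0$ is locally a topological manifold, and the problem reduces to one without equality constraints, preserving weak efficiency and isolated minimality of the point. No implicit function need exist: for arbitrarily small $\kappa$ there are examples in which this set is not a graph for any linear choice of dependent variables.

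*Keywords*: vector optimization, Lipschitz equality constraints, Lyusternik–Graves theorem, generalized Jacobian, disjoint disks property

*MSC 2020*: 90C29, 49J52, 26B10, 57N60

## 1. Introduction

This paper concerns the local structure of the problem

$$\min{}_C\, f(x),\qquad g(x)\in -K,\qquad h(x)=0. \tag{1}$$

Here $f\colon\mathbb R^n\to\mathbb R^m$, $g\colon\mathbb R^n\to\mathbb R^p$ and $h\colon\mathbb R^n\to\mathbb R^q$ are locally Lipschitz, $C$ and $K$ are closed convex cones, and $d=n-q\ge1$. Ginchev, Guerraggio and Rocca [11] treat (1) by eliminating the equations. They solve $h(x)=0$ for $q$ dependent variables and pass to a problem in the remaining $d$. For this they require $h$ to be $C^1$ with surjective derivative. We ask whether elimination is possible when $h$ is as nonsmooth as the other data.

Two kinds of theorems are available for Lipschitz equations. Clarke's implicit function theorem [3], [4] permits elimination, but needs one choice of dependent variables that is nonsingular for every matrix of the generalized Jacobian. Surjectivity of all these matrices does not provide such a choice [14], and a stronger rank condition is accordingly used in [15] to show that complementarity constraints define Lipschitz manifolds. Theorems of the second kind need no dependent variables, but conclude less. If $h-A$ has Lipschitz constant below the surjection constant of a linear map $A$, then $h$ is open at a linear rate [12], and its level sets are absolute retracts [19]. Under Clarke's maximal rank condition, $h$ has a continuous local right inverse [1] and can be approximated by smooth submersions [17]. None of these results makes the level sets manifolds.

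Our main result, Theorem 2, obtains elimination from a hypothesis of the second kind. If the Lipschitz modulus of $h-A$ is less than one tenth of the surjection constant, in any norms, then $h$ is locally equivalent to $A$ under a homeomorphism. For large $d$, any fixed fraction below one half suffices, regardless of the number of equations. Example 1 shows that no fraction, however small, guarantees the existence of dependent variables in all dimensions. The parametrization must therefore come from a different source. We obtain it from Edwards' cell-like approximation theorem [9], whose general position hypothesis we verify by a probabilistic argument.

Section 3 assumes only the maximal rank condition. It shows that a continuous, possibly non-injective elimination always exists, and that it can be made injective if $d\le2$. Section 4 contains the main result. Section 5 compares it with known theorems and states what is left undecided.

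## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm. The symbol $\|\cdot\|$ denotes arbitrary norms on $\mathbb R^n$ and $\mathbb R^q$, and the induced operator norm. Level sets are denoted by $Z_y=h^{-1}(y)$.

As in [11], a feasible point $x^0$ is a *$w$-minimizer* if no feasible $x$ near $x^0$ satisfies $f(x)\in f(x^0)-\operatorname{int}C$. It is an *$i$-minimizer* if, for some $a>0$ and all feasible $x$ near $x^0$,

$$D\big(f(x)-f(x^0),-C\big)\ge a|x-x^0|,$$

where $D(y,S)=\operatorname{dist}(y,S)-\operatorname{dist}(y,\mathbb R^m\setminus S)$.

The *maximal rank condition* holds at $x^0$ if every matrix in Clarke's generalized Jacobian $\partial h(x^0)$ is surjective. For a linear surjection $A$, let $\operatorname{sur}A$ be the radius of the largest ball about $0$ contained in the image of the unit ball. The *deviation* of $h$ from $A$ at $x^0$ is

$$\kappa(h,A,x^0)=\frac1{\operatorname{sur}A}\ \limsup_{\substack{x,x'\to x^0\\ x\ne x'}}\frac{\|(h-A)(x)-(h-A)(x')\|}{\|x-x'\|}.$$

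Every $B\in\partial h(x^0)$ satisfies $\|B-A\|\le\kappa(h,A,x^0)\operatorname{sur}A$. Thus a deviation less than $1$ implies the maximal rank condition.

Let $h(x^0)=0$. We call $h$ *topologically linear at* $x^0$ if there is a homeomorphism $\Phi$ of a neighbourhood of the origin in $\mathbb R^q\times\mathbb R^d$ onto a neighbourhood of $x^0$ such that

$$\Phi(0,0)=x^0,\qquad h(\Phi(y,\tau))=y .$$

An *elimination at* $x^0$ is a continuous map $\varphi$ of a neighbourhood of $0\in\mathbb R^d$ onto a neighbourhood of $x^0$ in $Z_0$ such that, for some $c\ge1$,

$$c^{-1}|\tau|\le|\varphi(\tau)-x^0|\le c|\tau|. \tag{2}$$

It is *exact* if it is a homeomorphism. The following lemma plays the role of [11, Lemma 1].

**Lemma 1.** *Let $\varphi$ be an elimination at a feasible point $x^0$. Then $x^0$ is a $w$-minimizer (an $i$-minimizer) of* (1) *if and only if $0$ is a $w$-minimizer (an $i$-minimizer) of*

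$$\min{}_C\, f(\varphi(\tau)),\qquad g(\varphi(\tau))\in-K. \tag{3}$$

Proof. By (2), the images under $\varphi$ of small balls about $0$ form a base of neighbourhoods of $x^0$ in $Z_0$. A point $\tau$ is feasible for (3) exactly when $\varphi(\tau)$ is feasible for (1). This settles $w$-minimizers. For $i$-minimizers, use (2) once more to compare $|\tau|$ with $|\varphi(\tau)-x^0|$. □

We need two results from topology. A nonempty compact subset of a manifold is *cell-like* if it can be contracted to a point within each of its neighbourhoods. This property does not depend on the ambient manifold [5]. A map is cell-like if all its point preimages are. A metric space $Z$ has the *disjoint disks property* if any two continuous maps $[0,1]^2\to Z$ can be uniformly approximated by continuous maps into $Z$ with disjoint images.

**Theorem A** ([9], [5]). *Let $\pi$ be a proper cell-like map of a $d$-manifold $M$ without boundary onto a locally compact set $Z\subset\mathbb R^n$. Suppose that $d\le2$, or that $d\ge5$ and $Z$ has the disjoint disks property. Then for each continuous $\delta\colon Z\to(0,\infty)$ there is a homeomorphism $\varphi\colon M\to Z$ with $|\varphi(u)-\pi(u)|<\delta(\pi(u))$ for all $u$.*

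The case $d\ge5$ is Edwards' theorem, the case $d=2$ is Moore's theorem in its form for surfaces, and the case $d=1$ is elementary.

A continuous surjection between metric spaces is *completely regular* if the following holds for each $y$ and $\varepsilon>0$: for all $y'$ close to $y$, some homeomorphism between the fibres over $y$ and $y'$ moves every point by less than $\varepsilon$.

**Theorem B** ([7], with [2], [10]). *A completely regular map of a complete metric space onto $\mathbb R^q$, all of whose fibres are homeomorphic to the sphere $S^d$, is a locally trivial bundle.*

This is the theorem of Dyer and Hamstrom, combined with the local contractibility of the homeomorphism group of a compact manifold.

## 3. Constraints of maximal rank

From now on we take $x^0=0$ and $h(0)=0$. Let $\mathcal K$ be a compact convex set of surjective $q\times n$ matrices and let $A\in\mathcal K$. We call $h$ *normalized* with respect to $(A,\mathcal K)$ if it is Lipschitz on $\mathbb R^n$, coincides with $A$ outside a compact set, and satisfies $h'(x)\in\mathcal K$ almost everywhere.

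**Lemma 2.** *If $A$ and $\partial h(0)$ lie in the interior of $\mathcal K$, then $h$ coincides near $0$ with a normalized map.*

Proof. For small $r$, the matrix $A$ and the derivatives of $h$ on the ball $|x|\le r$ lie in a compact convex subset of $\operatorname{int}\mathcal K$. Put

$$\chi(t)=\min\{1,\max\{0,\eta\log(r/t)\}\},\qquad \tilde h(x)=Ax+\chi(|x|)\,(h(x)-Ax),$$

with $\chi(0)=1$. Since $|t\chi'(t)|\le\eta$ and $|h(x)-Ax|=O(|x|)$, the derivative of $\tilde h$ differs from $(1-\chi)A+\chi h'(x)$ by $O(\eta)$. For small $\eta$ it belongs to $\mathcal K$. □

**Lemma 3.** *Let $h$ be normalized. There is a cell-like map $\pi$ of $\mathbb R^n$ onto itself, equal to the identity outside a compact set, such that*

$$h\circ\pi=A,\qquad c^{-1}|x|\le|\pi(x)|\le c|x| \tag{4}$$

*for some $c\ge 1$.*

Proof. Let $\mathcal K'$ be a compact convex neighbourhood of $\mathcal K$ consisting of surjective matrices. Let $\psi$ be a smooth even probability density supported in the unit ball, and put

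$$h_t(x)=\int h(x+t|x|z)\,\psi(z)\,dz,\qquad 0<t\le\tfrac12 .$$

The map $h_t$ is smooth off the origin, and $|h_t(x)-h(x)|=O(t|x|)$. Also $h_t(x)=Ax$ for $|x|\ge R$, with $R$ independent of $t$. Differentiation under the integral shows that $h_t'(x)$ is within $O(t)$ of $\mathcal K$. Fix $t_0$ such that $h_t'(x)\in\mathcal K'$ for $t\le t_0$ and $x\neq0$.

Set $H_0=A$ and $H_j=h_{2^{-j}t_0}$ for $j\ge1$. For fixed $j$ and $s\in[0,1]$ let $G_s=(1-s)H_j+sH_{j+1}$. On $\mathbb R^n\setminus\{0\}$ consider the vector field

$$\xi_s=-(G_s')^{T}\big(G_s'(G_s')^{T}\big)^{-1}(H_{j+1}-H_j).$$

It is smooth, vanishes for $|x|\ge R$, and satisfies $|\xi_s(x)|\le c_12^{-j}|x|$ with $c_1$ independent of $j$. Its trajectories therefore exist for $s\in[0,1]$ and stay away from $0$. Along each of them $G_s(x(s))$ is constant. Hence the time-one map, extended by $\Theta_j(0)=0$, is a homeomorphism $\Theta_j$ of $\mathbb R^n$ with

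$$H_{j+1}\circ\Theta_j=H_j,\qquad \Big|\log\frac{|\Theta_j(x)|}{|x|}\Big|\le c_12^{-j},\qquad|\Theta_j(x)-x|\le c_12^{-j}R .$$

The homeomorphisms $\Phi_j=\Theta_{j-1}\circ\dots\circ\Theta_0$ satisfy $H_j\circ\Phi_j=A$ and fix all $x$ with $|x|\ge R$. They converge uniformly to a map $\pi$ satisfying (4), which is onto by compactness.

Let $z\in\mathbb R^n$ and $\varepsilon>0$, and choose $j$ with $\sup|\pi-\Phi_j|<\varepsilon$. With $U(z,\varepsilon)$ denoting an open Euclidean ball,

$$\pi^{-1}(z)\subset\Phi_j^{-1}\big(U(z,\varepsilon)\big)\subset\pi^{-1}\big(U(z,2\varepsilon)\big).$$

The middle set is contractible, and the sets on the right form a base of neighbourhoods of $\pi^{-1}(z)$. So $\pi^{-1}(z)$ is cell-like. □

By (4), $\pi$ restricts for each $y$ to a proper cell-like map $\pi_y$ of the affine space $A^{-1}(y)$ onto $Z_y$.

**Lemma 4.** *Let $h$ be normalized. Suppose that $d\le2$, or that $d\ge5$ and every $Z_y$ has the disjoint disks property. Then $h$ is topologically linear at $0$ and admits an exact elimination there.*

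Proof. Put $E=\ker A$. By (4), $\pi_0$ restricts to a proper cell-like map of $E\setminus\{0\}$ onto $Z_0\setminus\{0\}$. The disjoint disks property passes to open subsets. Theorem A with $\delta(z)=|z|/2$ gives a homeomorphism $\varphi\colon E\setminus\{0\}\to Z_0\setminus\{0\}$ with $|\varphi-\pi|<|\pi|/2$. It satisfies (2), so its extension by $\varphi(0)=0$ is an exact elimination.

Now choose linear coordinates $(y,u)\in\mathbb R^q\times\mathbb R^d$ in which $A(y,u)=y$. Embed this space in $\mathbb R^q\times S^d$, where $S^d=\mathbb R^d\cup\{\infty\}$ carries the chordal metric. Extend $h$ and $\pi$ by

$$\hat h(y,\infty)=y,\qquad\hat\pi(y,\infty)=(y,\infty).$$

Both extensions are continuous, because $h=A$ and $\pi=\mathrm{id}$ outside a compact set. The fibre $\hat h^{-1}(y)$ is the one-point compactification of $Z_y$. By Theorem A, for each $y$ and $\varepsilon>0$ there is a homeomorphism $\varphi_y\colon S^d\to\hat h^{-1}(y)$ within $\varepsilon/3$ of $\hat\pi(y,\cdot)$.

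For $y'$ close to $y$, the maps $\hat\pi(y,\cdot)$ and $\hat\pi(y',\cdot)$ are within $\varepsilon/3$ of each other. Then $\varphi_{y'}\circ\varphi_y^{-1}$ moves every point by less than $\varepsilon$. Thus $\hat h$ is completely regular, and by Theorem B it is a locally trivial bundle. A trivialization near $y=0$, restricted to a neighbourhood of the point corresponding to the origin, gives $\Phi$. □

**Theorem 1.** *Let $h(x^0)=0$ and let the maximal rank condition hold at $x^0$.*

(a) *There is an elimination at $x^0$.*

(b) *If $d\le2$, then $h$ is topologically linear at $x^0$ and admits an exact elimination there.*

Proof. Take $A\in\partial h(0)$, and let $\mathcal K$ be a small compact convex neighbourhood of $\partial h(0)$. By Lemma 2 we may assume that $h$ is normalized. The map $\pi_0$ proves (a), and Lemma 4 proves (b). □

The case $q=1$ is covered by Clarke's implicit function theorem. Consequently, for $n\le4$ the maximal rank condition always implies topological linearity.

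## 4. Constraints close to a linear surjection

By Lemma 4, it remains to separate two disks inside a level set. Translating one of them along $\ker A$ takes it off the level set, and the correction that brings it back could restore the intersection. The point of the argument below is that for $\kappa<1/2$ the whole correction is smaller than the translation by a fixed factor $\theta<1$. In dimension $d$, a random translation can then be undone only with probability about $\theta^d$. On the other hand, the correction can be carried out on a disk with Lipschitz constants independent of the dimensions.

Let $h=A+k$ on $\mathbb R^n$, where $k$ has Lipschitz constant at most $\kappa\operatorname{sur}A$ and $\kappa<1$. Throughout the next two lemmas we replace the norm of $\mathbb R^q$ by the quotient norm

$$\|y\|=\min\{\|x\|: Ax=y\}.$$

Then $\|A\|=1$ and $k$ is $\kappa$-Lipschitz. Let $\sigma(y)$ be the element of least Euclidean norm among the preimages of $y$ of least norm $\|\cdot\|$. The map $\sigma$ is Borel, $A\sigma(y)=y$, and $\|\sigma(y)\|=\|y\|$. We give $\mathbb R^2$ the maximum norm.

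**Lemma 5.** *Let $\eta>0$ and $\Gamma=1+4(1+\kappa)/\eta$. Let $F\colon\mathbb R^2\to\mathbb R^n$ be $L$-Lipschitz with $\|h\circ F\|\le\varepsilon$ everywhere, where $L,\varepsilon>0$. Then there is a $\Gamma L$-Lipschitz map $F^*$ with*

$$\|F^*-F\|\le\varepsilon,\qquad\|h\circ F^*\|\le(\kappa+\eta)\varepsilon .$$

*For fixed $L$, $\varepsilon$, $\eta$, each value of $F^*$ is a Borel function of finitely many values of $F$.*

Proof. The map $u=h\circ F$ is $(1+\kappa)L$-Lipschitz. Take the square grid in $\mathbb R^2$ of spacing $\delta=\eta\varepsilon/((1+\kappa)L)$. Let $W$ be the bilinear interpolant of the values $\sigma(u(v))$ at the vertices $v$.

Then $\|W\|\le\varepsilon$, and each partial derivative of $W$ has norm at most $2\varepsilon/\delta$. So $W$ is Lipschitz with constant $4\varepsilon/\delta=(\Gamma-1)L$. Moreover $AW$ is the bilinear interpolant of $u$, whence $\|AW-u\|\le(1+\kappa)L\delta=\eta\varepsilon$. For $F^*=F-W$ we have

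$$h(F^*)=(u-AW)+\big(k(F-W)-k(F)\big),$$

and the right side has norm at most $\eta\varepsilon+\kappa\varepsilon$. □

**Lemma 6.** *For each $\kappa\in(0,1/2)$ there is a number $d_0(\kappa)\ge5$, depending only on $\kappa$, such that for $d\ge d_0(\kappa)$ every level set of $h=A+k$ has the disjoint disks property. One may take $d_0(1/10)=60$.*

Proof. Subtracting a constant from $k$, we may consider $Z_0$.

*Step 1: the constants.* We choose $\eta,\alpha,\rho\in(0,1)$ and an integer $N\ge1$ so that, with

$$\lambda=\kappa+\eta<1,\qquad\beta=(\alpha+\kappa)(1+\lambda+\dots+\lambda^{N-1}),$$

we have

$$\lambda^N(\alpha+\kappa)\le\alpha\rho,\qquad\theta:=\frac{\beta+\rho}{1-\rho}<1. \tag{5}$$

This is possible because $\kappa/(1-\kappa)<1$. First take $\eta,\alpha,\rho$ so small that $(\alpha+\kappa)/(1-\lambda)+2\rho<1$, and then take $N$ large. Fix $\theta_1\in(\theta,1)$, let $\Gamma$ be as in Lemma 5, and choose $d_0\ge5$ with

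$$(\Gamma^N/\rho)^4\,\theta_1^{d_0}<1. \tag{6}$$

For $\kappa=1/10$ take

$$\eta=\tfrac1{50},\qquad\alpha=\tfrac3{20},\qquad\rho=\tfrac15,\qquad N=1,\qquad\theta_1=\tfrac35 .$$

The first relation in (5) is then an equality, $\theta=9/16$, and $\Gamma/\rho=1105$. Since $(5/3)^{15}>2000$, inequality (6) holds with $d_0=60$.

*Step 2: a family of approximations.* Let $Q=[0,1]^2$, let $\gamma_1,\gamma_2\colon Q\to Z_0$ be continuous, and let $t>0$. Choose maps $F_0,G_0\colon\mathbb R^2\to\mathbb R^n$, Lipschitz with a common constant $L>0$, which are within $\alpha t/2$ of $\gamma_1\circ r$ and $\gamma_2\circ r$ respectively. Here $r\colon\mathbb R^2\to Q$ is the nearest point retraction. Then $\|h\circ F_0\|\le\alpha t$ and $\|h\circ G_0\|\le\alpha t$. Put

$$t_j=t\rho^j,\qquad L_j=L\Gamma^{Nj}.$$

Let $e_0,e_1,\dots$ be any vectors in the unit ball $B_E$ of $E=\ker A$. Suppose $F_j$ is $L_j$-Lipschitz and $\|h\circ F_j\|\le\alpha t_j$. As $Ae_j=0$,

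$$\|h\circ(F_j+t_je_j)\|\le(\alpha+\kappa)t_j .$$

Starting from $F_j+t_je_j$, apply Lemma 5 successively for $i=0,\dots,N-1$, with the bounds $\Gamma^iL_j$ and $\varepsilon=\lambda^i(\alpha+\kappa)t_j$. Call the result $F_{j+1}$. It is $L_{j+1}$-Lipschitz, and by (5)

$$\|h\circ F_{j+1}\|\le\alpha t_{j+1},\qquad\|F_{j+1}-F_j-t_je_j\|\le\beta t_j .$$

The sequence $F_j$ converges uniformly to a continuous map $F_\infty$ with values in $Z_0$, and

$$\|F_\infty-F_j-t_je_j\|\le\beta t_j+(1+\beta)\sum_{l>j}t_l=\theta t_j . \tag{7}$$

In particular $F_\infty$ is within $3t$ of $\gamma_1$ on $Q$. For each point $a$, the value $F_j(a)$ is a Borel function of $e_0,\dots,e_{j-1}$ alone.

Apply the same construction to $G_0$, with all translations equal to zero. It gives $L_j$-Lipschitz maps $G_j$ and a limit $G_\infty$ with values in $Z_0$, within $3t$ of $\gamma_2$ on $Q$, such that $\|G_\infty-G_j\|\le\theta t_j$. Since $t$ is arbitrary, it suffices to choose the $e_j$ so that $F_\infty(Q)\cap G_\infty(Q)=\emptyset$.

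*Step 3: what an intersection implies.* Fix $j_0\ge1$ with $4\rho^{j_0}\le\theta_1-\theta$, and let $M>j_0$. Choose a finite set $\mathcal N\subset Q$, with at most $(1+L_M/t_M)^2$ elements, such that every point of $Q$ is within $t_M/L_M$ of $\mathcal N$.

Suppose that $F_\infty(a)=G_\infty(b)$ for some $a,b\in Q$. Take $a',b'\in\mathcal N$ within $t_M/L_M$ of $a$ and $b$. Then $\|F_j(a)-F_j(a')\|\le t_M$ for $j\le M$, and

$$\|G_\infty(b)-G_\infty(b')\|\le2\theta t_M+t_M\le3t_M .$$

Together with (7) this gives

$$\|F_j(a')+t_je_j-G_\infty(b')\|\le\theta t_j+4t_M\le\theta_1t_j\qquad(0\le j\le M-j_0). \tag{8}$$

*Step 4: random translations.* Let $e_0,\dots,e_{M-j_0}$ be independent and uniformly distributed in $B_E$, and let all later $e_j$ be zero.

For any $z\in\mathbb R^n$, the set $S=\{e\in E:\|e-z\|\le\theta_1\}$ satisfies $\frac12(S-S)\subset\theta_1B_E$. By the Brunn–Minkowski inequality in $E$,

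$$\operatorname{vol}S\le\operatorname{vol}\tfrac12(S-S)\le\theta_1^d\operatorname{vol}B_E .$$

Fix $a',b'\in\mathcal N$. The $j$-th inequality in (8) requires $e_j$ to lie in such a set, with $z=(G_\infty(b')-F_j(a'))/t_j$. This point depends only on $e_0,\dots,e_{j-1}$. Conditioning successively, we find that all the inequalities (8) hold with probability at most $\theta_1^{d(M-j_0+1)}$.

The probability that they hold for at least one pair $(a',b')$ is therefore at most

$$\Big(1+\frac Lt\Big(\frac{\Gamma^N}{\rho}\Big)^{M}\Big)^4\,\theta_1^{\,d(M-j_0+1)} .$$

By (6), this tends to $0$ as $M\to\infty$ when $d\ge d_0$. For large $M$ there is thus a choice of the $e_j$ for which (8) fails for every pair. By Step 3, $F_\infty(Q)$ and $G_\infty(Q)$ are then disjoint. □

We can now prove the main result.

**Theorem 2.** *Let $\mathbb R^n$ and $\mathbb R^q$ carry arbitrary norms, let $h$ be Lipschitz near $x^0$ with $h(x^0)=0$, and let $A\colon\mathbb R^n\to\mathbb R^q$ be a linear surjection. Suppose that one of the following holds:*

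(a) $\kappa(h,A,x^0)<1/10$;

(b) $\kappa(h,A,x^0)<\kappa$ *for some $\kappa<1/2$, and $n-q\ge d_0(\kappa)$, where $d_0(\kappa)$ is the number in Lemma* 6.

*Then $h$ is topologically linear at $x^0$ and admits an exact elimination there. In particular, $h^{-1}(0)$ is a topological manifold of dimension $n-q$ near $x^0$.*

Proof. In case (a), choose $\kappa$ strictly between the deviation and $1/10$. In both cases apply Lemma 2 with

$$\mathcal K=\{B:\|B-A\|\le\kappa\operatorname{sur}A\}.$$

We may thus assume that $h=A+k$ is normalized and that $k$ has Lipschitz constant at most $\kappa\operatorname{sur}A$ on all of $\mathbb R^n$. Lemmas 6 and 4 prove case (b), and also case (a) when $d\ge60$.

It remains to treat case (a) with $d<60$. By the Kadets–Snobar theorem [16], there is a linear projection $P$ onto $\ker A$ with $\|P\|\le\sqrt d<9$. Let $R$ be the linear right inverse of $A$ with range $\ker P$. Since $RA=I-P$, we have $\|R\|\le10/\operatorname{sur}A$. Hence $R\circ k$ is a contraction, and $H=\mathrm{id}+R\circ k$ is a bi-Lipschitz homeomorphism of $\mathbb R^n$ with $H(0)=0$ and $A\circ H=h$. The map $H^{-1}$ gives $\Phi$, and its restriction to $\ker A$ is an exact elimination. □

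**Corollary.** *Let $x^0$ be feasible for* (1), *and let the hypotheses of Theorem* 2 *or of Theorem* 1(b) *hold. Then there is a problem* (3) *in $n-q$ variables, without equality constraints, whose feasible set near $0$ is mapped by $\varphi$ homeomorphically onto that of* (1) *near $x^0$. The $w$-minimizers of the two problems correspond under $\varphi$ in these neighbourhoods, and $x^0$ is an $i$-minimizer of* (1) *if and only if $0$ is one of* (3).

Proof. Use an exact elimination and Lemma 1. The notion of a $w$-minimizer is invariant under homeomorphisms. □

The next example shows that Theorem 2 cannot be obtained from an implicit function theorem, even if $1/10$ is replaced by a smaller absolute constant.

Example 1. Let $0<\kappa<1/10$, $q>27/\kappa^2$ and $n=2^q$. Index the coordinates of $\mathbb R^n$ by the sign vectors $s\in\{-1,1\}^q$. Give $\mathbb R^n$ the $\ell_1$ norm and $\mathbb R^q$ the maximum norm, and put $Ax=\sum_sx_ss$. Then $\operatorname{sur}A=1$.

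Let $R$ be any linear right inverse of $A$, with rows $r_s$. Taking the trace of $AR=I$ gives $q=\sum_s\langle r_s,s\rangle\le\sqrt q\sum_s|r_s|$. Averaging $\|Ry\|$ over $y\in\{-1,1\}^q$ and using Khintchine's inequality, we obtain

$$\|R\|\ge\frac1{\sqrt3}\sum_s|r_s|\ge\sqrt{q/3}>\frac3\kappa . \tag{9}$$

Let $V\subset\mathbb R^n$ be an oriented subspace of dimension $q$. We claim that $\Delta(B)=\det\big((A+B)|_V\big)$ takes both signs on the ball $\|B\|\le\kappa/3$. If $\Delta(0)=0$, this already happens near $B=0$. Otherwise (9) gives $v\in V$ with $\|v\|=1$ and $\|Av\|<\kappa/3$. Take a linear functional $\ell$ with $\|\ell\|=\ell(v)=1$, and let $Bx=-c\,\ell(x)Av$ with $c>1$ close to $1$. Then $\|B\|\le\kappa/3$ and $\Delta(B)=(1-c)\Delta(0)$, which proves the claim.

By compactness of the Grassmannian, there are a finite subset $\mathcal B$ of this ball and a number $\mu\in(0,\kappa/3)$ with the following property. For every $V$ there are $B_+,B_-\in\mathcal B$ with $\pm\Delta(B_\pm)>0$ and $\|(A+B_\pm)v\|\ge\mu\|v\|$ on $V$.

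Let $B(\cdot)$ be a periodic $1$-Lipschitz curve in the ball passing through all points of $\mathcal B$. Let $k_1$ be an arbitrary map with $k_1(0)=0$ and Lipschitz constant less than $\mu$. Define $h(0)=0$ and

$$h(x)=Ax+B\Big(\frac\kappa3\log\frac1{\|x\|}\Big)x+k_1(x).$$

The middle term is $(2\kappa/3)$-Lipschitz, because $\|x\|\log(\|x'\|/\|x\|)\le\|x-x'\|$ whenever $0<\|x\|\le\|x'\|$. So the deviation of $h$ from $A$ is at most $\kappa$, and Theorem 2 applies.

For every $V$, the restriction $h|_V$ has degree $+1$ on arbitrarily small spheres about $0$ and degree $-1$ on others. Hence it vanishes between these spheres. Every $q$-dimensional subspace therefore contains nonzero solutions of $h(x)=0$ arbitrarily close to $0$. Although $h^{-1}(0)$ is a $d$-manifold near $0$, no linear projection onto a $d$-dimensional space is injective on it there.

## 5. Some comparison

If $h$ is $C^1$ with surjective derivative, its deviation from $h'(x^0)$ is zero, so the Corollary contains the equivalence in [11, Lemma 1]. For Lipschitz $h$, the contraction argument at the end of the proof of Theorem 2 works whenever $\|R\|$ times the Lipschitz modulus of $h-A$ is less than $1$. In Euclidean norms this covers every deviation below $1$. In general norms, (9) shows that the range it covers shrinks to zero as the dimensions grow. The new content of Theorem 2 lies beyond that range.

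The result can also be read as a radius theorem. The smallest Lipschitz modulus of a perturbation that destroys the metric regularity of $A$ is $\operatorname{sur}A$, by [6]. The corresponding infimum for topological linearity lies between $\frac1{10}\operatorname{sur}A$ and $\operatorname{sur}A$, and the lower factor can be taken arbitrarily close to $1/2$ when $d$ is large. For the property of being a graph, Example 1 shows that no positive factor works in all dimensions.

The set $Z_0$ is the fixed point set of the multivalued contraction $x\mapsto A^{-1}(-k(x))$. Ricceri [19] proved that such sets are absolute retracts, and the constant $1/2$ occurs in Saint Raymond's study [20] of when they reduce to a point. Reifenberg's theorem [18] and its Banach space versions [8] produce manifolds from approximation by planes at all scales, but their smallness constants depend on the dimension of the planes. In Lemma 6 a large dimension is instead what makes the argument work.

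The smoothing in Lemma 3 is the one familiar from [17], with a variable radius. That lemma also recovers the continuous local right inverse of [1], by composing $\pi$ with a linear right inverse of $A$. Random perturbation at all scales, followed by a covering estimate, is a known method in the embedding theory of fractal sets; see [13]. Here it is combined with the dimension-free correction of Lemma 5 so that the perturbed disk stays in the level set.

We close with the limits of the results. When $d\ge3$, we have not decided whether the maximal rank condition alone, or a deviation in $[1/2,1)$, implies topological linearity. The constants $1/10$ and $1/2$ are not claimed to be optimal. The homeomorphisms are not claimed to be Lipschitz: the data of (3) are continuous, and calm at $0$ by (2), but the Dini derivative conditions of [11] are not asserted for them.
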